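\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Two critical orders for the treatment of AIDS in a fractional
HIV-AIDS epidemic model with general incidence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations of an optimal control problem for the fractional SICA model
suggested that treating individuals with AIDS symptoms never lowers the cost.
We show that the truth of this statement depends on the order $\alpha$ of the
Caputo derivative. The incidence is general and nondecreasing in the number of
infectives, and the antiretroviral therapy rate does not exceed the AIDS death
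rate. If that therapy rate is constant and the population starts at the endemic
equilibrium, then null AIDS treatment is optimal for all incidences, parameters
and horizons if and only if $\alpha\le1/2$. For these orders it also minimizes
the long-run average cost from every initial state with infectives. For each
$\alpha>1/2$ there are examples, with small natural mortality, in which an
oscillating treatment does better than every endemic steady state. If both
treatments are controlled and sufficiently expensive, and the population starts
at the untreated endemic equilibrium, then the threshold is instead the largest
order $\alpha_c$ for which the Mittag-Leffler function $E_{2\alpha,\alpha+1}$ is
nonnegative on the negative axis. We prove that $0.73\le\alpha_c<0.74$. Finally,
for the five-year problem with Moroccan data, we prove that the optimal AIDS
treatment is null for every order and all weights.

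\medskip
\noindent\textbf{Keywords:} HIV-AIDS infection; Fractional optimal control;
Comparison principle; Periodic treatment; Mittag-Leffler functions.
\end{abstract}


\section{Introduction}

The treatment of HIV infection acts on an epidemic in two opposite ways.
Antiretroviral therapy (ART) lowers the viral load and so prevents
transmission. A therapy that prolongs life without suppressing the virus
lengthens the infectious period, and it may increase the prevalence
\cite{Anderson,Baggaley}. The SICA model of Silva and Torres \cite{SICA}
contains both effects. Treated infectives enter a chronic class with low viral
load, while treated AIDS patients first return to the infectious class.

The dynamics of this model under constant treatment has been studied in detail.
In \cite{Lotfi}, Lotfi et al.\ prove global stability for a general incidence
rate and calibrate the model with data from Morocco. Silva and Torres introduce
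memory through the Caputo derivative in \cite{SilvaTorres}, and Boukhouima et
al.\ show in \cite{Lyap} how classical Lyapunov functions carry over to such
systems. In these results, neither the equilibria nor the stability conditions
depend on the order $\alpha\in(0,1]$.

For time-dependent treatment, the influence of the order has mostly been
explored numerically. Rosa and Torres do so for a respiratory infection
\cite{Rosa}. Elgindy et al.\ compute periodic controls that outperform steady
operation in a fractional bioprocess, for all the orders that they test
\cite{Elgindy}. Our starting point is the work of Boukhouima, Lotfi, Mahrouf,
Rosa, Torres and Yousfi \cite{Source}, who control the fractional SICA model by
an ART rate $v_1$ and an AIDS treatment rate $v_2$. In all their simulations the
computed $v_2$ is identically zero, and they conclude that this control is
useless.

Here we ask for which orders that conclusion is true. We know of no earlier
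proof or counterexample, even for $\alpha=1$. The difficulty is that infectives
added today consume susceptibles and may thereby prevent later infections. The
system is not cooperative, so the comparison theorems for quasi-monotone
fractional systems \cite{Cresson} do not apply.

We assume that the incidence is nondecreasing in the number of infectives and
that the ART rate is at most the AIDS death rate, as in the simulations of
\cite{Source}. The answer then involves two critical orders.
\begin{itemize}
\item Let the ART rate be constant and $R_0>1$. For $\alpha\le1/2$, no AIDS
treatment, however intense or cheap, lowers the cost. This holds on every
horizon if the population starts at the endemic equilibrium, and on long-run
average if it starts anywhere with $I_0>0$ (Theorems~\ref{thm:comp} and
\ref{thm:long}). For every $\alpha>1/2$, both statements fail for a suitable
saturating incidence and small natural mortality (Theorem~\ref{thm:pulse}).
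Thus the best long-run cost can depend on $\alpha$, although the equilibria do
not.
\item Let both treatments be controlled and sufficiently expensive, and let the
population start at the untreated endemic equilibrium. Then the optimal $v_2$
vanishes for all data if and only if $\alpha\le\alpha_c$, where
$\alpha_c\in[0.73,0.74)$ is a universal constant (Theorem~\ref{thm:local} and
Corollary~\ref{cor:exp}). Above $\alpha_c$ this fails already for the bilinear
incidence.
\end{itemize}
We also prove that the optimal $v_2$ vanishes for every order when the prevalence
is low enough (Theorem~\ref{thm:low}), which covers the simulations of
\cite{Source}.

Our proofs use two known ideas. One is the sign of the Caputo derivative at an
extremum, as in the maximum principle of Luchko \cite{Luchko}. The other is that
lowering the order of a linear system preserves the nonnegativity of its
response; see, for instance, \cite{Mousavi}. The parameters for which a
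Mittag-Leffler function has real zeros are studied in \cite{Pskhu,Hanneken}.

Section~\ref{sec:2} states the problem and collects preliminary facts.
Section~\ref{sec:3} deals with the order $1/2$ and Section~\ref{sec:4} with the
order $\alpha_c$. The Moroccan data are treated in Section~\ref{sec:5}, and
Section~\ref{sec:6} concludes.


\section{Well-posedness of the model}
\label{sec:2}

We first recall the control problem of \cite{Source}
(Section~\ref{sec:21}). We then show that it is well posed and derive the
equations that compare two of its trajectories (Section~\ref{sec:22}).

\subsection{Mathematical model}
\label{sec:21}

Write $D={}^C_0D^\alpha_t$ for the Caputo derivative of order $0<\alpha\le1$ and
$\cI^\alpha$ for the Riemann--Liouville integral. An equation $DX=F$ means that
$X$ is continuous and $X=X(0)+\cI^\alpha F$. The state $X=(S,I,C,A)$ consists of
the susceptible, infectious, chronic and AIDS classes, and satisfies
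\begin{equation}
\label{model}
\begin{cases}
DS=\Lambda-\mu S-f(S,I)I,\\
DI=f(S,I)I-(\rho+v_1(t)+\mu)I+v_2(t)A+\omega C,\\
DC=v_1(t)I-(\omega+\mu)C,\\
DA=\rho I-(v_2(t)+\mu+d)A,
\end{cases}
\end{equation}
with $X(0)=X_0=(S_0,I_0,C_0,A_0)\in\mathbb R^4_+$. The positive constants
$\Lambda,\mu,\rho,\omega,d$ are the rates of recruitment, natural death,
progression to AIDS, loss of therapy and AIDS-induced death. Admissible controls
are measurable functions with $0\le v_j\le v_{j\max}$, where
$0<v_{j\max}<\infty$. The cost is
\begin{equation}
\label{cost}
J(v_1,v_2)=\int_0^T\left(I+A+B_1v_1^2+B_2v_2^2\right)dt,\qquad B_1,B_2>0.
\end{equation}
The scale factor $\delta$ of \cite{Source} is absorbed in the weights.

Put $g(S,I)=f(S,I)I$. Throughout the paper, $f\in C^1(\mathbb R^2_+)$ and
\begin{gather}
f(0,I)=0,\tag{$H_1$}\label{H1}\\
\partial_Sf(S,I)>0\quad\text{for } S>0,\tag{$H_2$}\label{H2}\\
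\partial_If(S,I)\le0,\tag{$H_3$}\label{H3}\\
\partial_Ig(S,I)\ge0.\tag{$H_4$}\label{H4}
\end{gather}
The first three hypotheses are those of \cite{Source}. The last one is the
fourth hypothesis of that paper, required for every value of the equilibrium
level $I^*$. They hold for the bilinear, saturated, Beddington--DeAngelis and
Crowley--Martin responses, and for the Ivlev response $f=\beta(1-e^{-S/S_h})$.

For a constant ART rate $\phi\in[0,v_{1\max}]$, set
\[
\xi=\omega+\mu,\qquad \eta=\mu+d,\qquad
\gamma=\rho+\mu+\frac{\phi\mu}{\xi},\qquad R_0=\frac{f(\Lambda/\mu,0)}{\gamma}.
\]
The function $f(S,(\Lambda-\mu S)/\gamma)$ increases strictly from $0$ to
$\gamma R_0$ on $[0,\Lambda/\mu]$. Hence, if $R_0>1$, system \eqref{model} with
$(v_1,v_2)=(\phi,0)$ has exactly one endemic equilibrium $E^*$. It is given by
\[
f(S^*,I^*)=\gamma,\qquad \Lambda=\mu S^*+\gamma I^*,\qquad
C^*=\frac{\phi I^*}{\xi},\qquad A^*=\frac{\rho I^*}{\eta}.
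\]

\subsection{Preliminary results}
\label{sec:22}

We use the following standard facts \cite{GKMR}. The function
$x\mapsto E_\alpha(-x)$ is the Laplace transform of a probability measure on
$(0,\infty)$. For $\lambda>0$, the kernel
$e_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$ is positive, has
integral $1/\lambda$ and has Laplace transform $1/(s^\alpha+\lambda)$. With $*$
denoting convolution on $[0,t]$,
\begin{equation}
\label{voc}
x=x(0)E_\alpha(-\lambda t^\alpha)+e_\lambda*(Dx+\lambda x).
\end{equation}
For $\alpha<1$,
\begin{equation}
\label{spectral}
e_\lambda(t)=\frac{\sin\alpha\pi}{\pi}\int_0^\infty
\frac{r^\alpha e^{-rt}\,dr}{r^{2\alpha}+2\lambda r^\alpha\cos\alpha\pi+\lambda^2}.
\end{equation}
Moreover, if $\alpha<1$ and $Dx$ is continuous, then for $t>0$
\begin{equation}
\label{marchaud}
Dx(t)=\int_0^\infty\big(x(t)-x(t-r)\big)n(r)\,dr,\qquad
n(r)=\frac{\alpha\,r^{-1-\alpha}}{\Gamma(1-\alpha)}.
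\end{equation}
Here $x=x(0)$ on the negative axis and the integral is improper at $r=0$
\cite{Vainikko}. Note that $\int_0^\infty(1-e^{-Lr})n(r)\,dr=L^\alpha$ for $L>0$.

\begin{lem}
\label{lem:coop}
Let $DZ=M(t)Z+F(t)$, with $M$ and $F$ bounded and measurable. If $Z(0)$, $F$ and
the off-diagonal entries of $M$ are nonnegative, then
$Z(t)\ge E_\alpha(-Lt^\alpha)Z(0)\ge0$ for some $L>0$.
\end{lem}

\begin{proof}
Choose $L>0$ such that $M+L\,\mathrm{Id}$ has nonnegative entries. By \eqref{voc},
\[
Z=E_\alpha(-Lt^\alpha)Z(0)+e_L*F+e_L*\big((M+L\,\mathrm{Id})Z\big).
\]
All terms of the Neumann series of this Volterra equation are nonnegative.
\end{proof}

\begin{lem}
\label{lem:wp}
For every admissible pair, system \eqref{model} has a unique global solution.
It is nonnegative, and $N=S+I+C+A$ satisfies
\begin{equation}
\label{Nbound}
N(t)\le N(0)E_\alpha(-\mu t^\alpha)+\frac\Lambda\mu\big(1-E_\alpha(-\mu t^\alpha)\big).
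\end{equation}
If $I_0>0$, then $I(t)>0$ for all $t$. The cost \eqref{cost} attains its minimum.
\end{lem}

\begin{proof}
Replace $g(S,I)$ by $g(S_+,I_+)$. The usual contraction argument \cite{Diethelm}
gives a unique local solution. By \eqref{H1}, the incidence is a bounded multiple
of $S$, so Lemma~\ref{lem:coop} gives $S\ge0$. The same lemma applies to
$(I,C,A)$, with the incidence as a source. Since $DN\le\Lambda-\mu N$, we obtain
\eqref{Nbound}, and the solution is global.

Along a subsequence of a minimizing sequence, the controls converge weakly in
$L^\infty=(L^1)'$. The states are uniformly H\"older continuous, so we may assume
that they converge uniformly. The system is affine and the integrand of
\eqref{cost} is convex in the controls. Hence the limit is optimal.
\end{proof}

From now on, $X$ denotes a solution with controls $(v_1,v_2)$, and $\bar X$ a
solution with controls $(v_1,0)$. Define
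\[
x=\bar S-S,\qquad y=I-\bar I,\qquad c=C-\bar C,\qquad u=A-\bar A,\qquad h=v_2A\ge0.
\]
The difference of the incidences is $q=g(S,I)-g(\bar S,\bar I)=by-ax$, where
\[
a(t)=\int_0^1\partial_Sg(\bar S-sx,I)\,ds,\qquad
b(t)=\int_0^1\partial_Ig(\bar S,\bar I+sy)\,ds.
\]
For $y\ne0$ we have $b=f(\bar S,\bar I)+I\big(f(\bar S,I)-f(\bar S,\bar I)\big)/y$.
Therefore \eqref{H2}--\eqref{H4} give
\begin{equation}
\label{ab}
a\ge0,\qquad 0\le b\le f(\bar S,\bar I).
\end{equation}
Subtracting the two systems, we obtain the exact equations
\begin{equation}
\label{diff}
\begin{cases}
Dx=q-\mu x,\\
Dy=q-(\rho+v_1+\mu)y+\omega c+h,\\
Dc=v_1y-\xi c,\\
Du=\rho y-\eta u-h.
\end{cases}
\end{equation}

Let $\langle\cdot\rangle$ denote the mean over $[0,T]$. For a bounded function
$W$ we have
$\langle DW\rangle=T^{-1}\cI^{1-\alpha}(W-W(0))(T)=O(T^{-\alpha})$.
If $v_1\equiv\phi$, averaging \eqref{diff} thus gives
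$\gamma\langle y\rangle=\mu\langle x\rangle+\langle h\rangle+o(1)$ and
$\eta\langle u\rangle=\rho\langle y\rangle-\langle h\rangle+o(1)$ as
$T\to\infty$. Consequently,
\begin{equation}
\label{mean}
\gamma\eta\,\langle y+u\rangle=(\eta+\rho)\mu\,\langle x\rangle
+\Big(d-\frac{\phi\mu}{\xi}\Big)\langle h\rangle+o(1).
\end{equation}


\section{Global comparison}
\label{sec:3}

In this section $v_1\equiv\phi$. We reduce \eqref{diff} to one equation for $x$
and show that it obeys a maximum principle when $\alpha\le1/2$. The reason is that
the loop formed by $S$ and $I$ acts as an operator of order $2\alpha$. We then
show that the bound $1/2$ cannot be improved.

The transfer function from $q+h$ to $y$ in \eqref{diff} is $K(s^\alpha)$, where
\begin{equation}
\label{K}
\frac1{K(z)}=z+\rho+\mu+\phi\,\frac{z+\mu}{z+\xi}
=\gamma+z+\frac{\phi\omega}{\xi}\,\frac{z}{z+\xi}.
\end{equation}
If $\phi=0$, the only pole of $K$ is $-(\rho+\mu)$. If $\phi>0$, then $K$ is the
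quotient of $z+\xi$ by $(z+\rho+\phi+\mu)(z+\xi)-\omega\phi$. This quadratic
equals $\rho\omega$ at $-\mu$ and $-\omega\phi$ at $-\xi$, so its roots
$-\lambda_j$ satisfy $\mu<\lambda_1<\xi<\lambda_2$. In both cases,
\[
\gamma K(z)=\sum_j\frac{\pi_j\lambda_j}{z+\lambda_j},\qquad
\pi_j>0,\quad\lambda_j>\mu,\quad\sum_j\pi_j=1,\quad\sum_j\pi_j\lambda_j=\gamma.
\]
Define
\[
k=\frac1\gamma\sum_j\pi_j\lambda_je_{\lambda_j},\qquad
\ell=\sum_j\pi_j\lambda_j(\lambda_j-\mu)e_{\lambda_j},\qquad
\kappa=\sum_j\pi_j\Big(1-\frac\mu{\lambda_j}\Big).
\]
The kernels $k$ and $\ell$ are positive, with integrals $1/\gamma$ and
$\gamma-\mu$. Computing $K'(0)$ from \eqref{K}, we find
\[
\kappa=1-\frac\mu\gamma\Big(1+\frac{\phi\omega}{\xi^2}\Big)\in(0,1).
\]

\begin{lem}
\label{lem:red}
Let $\alpha\le1/2$. Then $0<\ell\le\kappa n$, and with $\theta=b/\gamma$ we have
\begin{equation}
\label{scalar}
\cL x:=\int_0^\infty\big(x(t)-x(t-r)\big)\big(n(r)-\theta(t)\ell(r)\big)dr
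+\big(a+\mu(1-\theta)\big)x=b\,(k*h)+\Delta(t).
\end{equation}
Here $\Delta(t)\to0$ as $t\to\infty$, and $\Delta\equiv0$ if $X(0)=\bar X(0)$.
\end{lem}

\begin{proof}
Since $\cos\alpha\pi\ge0$, formula \eqref{spectral} shows that
$\lambda^2e_\lambda(t)$ increases with $\lambda$. Its limit as $\lambda\to\infty$
is $\pi^{-1}\sin(\alpha\pi)\Gamma(1+\alpha)t^{-1-\alpha}=n(t)$. Hence
\begin{equation}
\label{kernels}
\mu^2e_\mu\le\lambda_j^2e_{\lambda_j}\le n,
\end{equation}
and $\ell\le\kappa n$ follows.

Put $m_0(t)=\sum_j\pi_j\lambda_jE_\alpha(-\lambda_jt^\alpha)$. The second and
third equations of \eqref{diff} give
\begin{equation}
\label{yformula}
y=k*(q+h)+\gamma^{-1}y(0)m_0+\omega c(0)\,k*E_\alpha(-\xi t^\alpha).
\end{equation}
Since $q=Dx+\mu x$, identity \eqref{voc} yields
\begin{align*}
\gamma\,k*q&=\gamma x-\ell*x-x(0)m_0\\
&=\mu x+\int_0^\infty\big(x(t)-x(t-r)\big)\ell(r)\,dr
+x(0)\Big(\int_t^\infty\ell(r)\,dr-m_0\Big).
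\end{align*}
Insert these expressions in $Dx+(\mu+a)x=by$. The function $Dx=q-\mu x$ is
continuous, so \eqref{marchaud} applies and we obtain \eqref{scalar}. The terms
collected in $\Delta$ are multiples of $x(0)$, $y(0)$ or $c(0)$, and they tend to
zero.
\end{proof}

\begin{thm}
\label{thm:comp}
Let $\alpha\le1/2$, $v_1\equiv\phi$ and $X(0)=\bar X(0)=X_0$. Assume that the
solution without AIDS treatment satisfies
\begin{equation}
\label{Reff}
\kappa f\big(\bar S(t),\bar I(t)\big)\le\gamma,\qquad 0\le t\le T.
\end{equation}
Then, for every admissible $v_2$:
\begin{description}
\item[(i)] $S(t)\le\bar S(t)$ on $[0,T]$;
\item[(ii)] if $\phi\le d$, then $J(\phi,v_2)\ge J(\phi,0)+B_2\int_0^Tv_2^2\,dt$.
\end{description}
Condition \eqref{Reff} holds for all $T$ if $R_0>1$ and $X_0=E^*$. It also holds
for all $T$ if $R_0\le1/\kappa$ and $S_0\le\Lambda/\mu$.
\end{thm}

\begin{proof}
(i) By \eqref{ab} and \eqref{Reff}, we have $0\le\theta\le1/\kappa$, so
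$n-\theta\ell\ge0$. Choose $L$ with $L^\alpha\ge\gamma/\kappa$. Suppose that
$e^{-Lt}x(t)$ has a negative minimum over $[0,T]$, attained at $t_0>0$. Then
\[
x(t_0)-x(t_0-r)\le(1-e^{-Lr})\,x(t_0)\qquad\text{for all } r>0.
\]
It follows that, at $t_0$,
\[
\cL x\le\big(L^\alpha-\theta(\gamma-\mu)+a+\mu(1-\theta)\big)x
=(L^\alpha-b+a+\mu)\,x<0.
\]
This contradicts \eqref{scalar}, whose right-hand side is nonnegative. Hence
$x\ge0$.

(ii) Write $\widetilde W(t)=\int_0^tW(r)\,dr$. By (i),
$\widetilde q=\cI^{1-\alpha}x+\mu\widetilde x\ge0$. Therefore
$\widetilde y=k*(\widetilde q+\widetilde h)\ge0$ and
$\widetilde c=\phi\,e_\xi*\widetilde y\ge0$. Adding the second and fourth
equations of \eqref{diff} gives
\[
D(y+u)+\eta(y+u)=q+(d-\phi)y+\omega c.
\]
Thus $\widetilde y+\widetilde u
=e_\eta*\big(\widetilde q+(d-\phi)\widetilde y+\omega\widetilde c\big)\ge0$, which
is (ii).

Finally, $f(S^*,I^*)=\gamma$ and $\kappa<1$. If $S_0\le\Lambda/\mu$, then
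$\bar S\le\Lambda/\mu$ and so $f(\bar S,\bar I)\le\gamma R_0$. This proves the
last two assertions.
\end{proof}

For the long-run average cost, condition \eqref{Reff} is not needed.

\begin{thm}
\label{thm:long}
Let $\alpha\le1/2$, $v_1\equiv\phi$, $R_0>1$ and $I_0>0$. Assume that
$\phi\mu\le d\xi$, which is the case if $\phi\le d$. Then every admissible control
$v_2$ on $[0,\infty)$ satisfies
\[
\limsup_{t\to\infty}S(t)\le S^*,\qquad
\liminf_{T\to\infty}\frac1T\int_0^T(I+A)\,dt\ge I^*+A^*.
\]
If $v_2\equiv0$, then $S(t)\to S^*$ and the mean of $I+A$ tends to $I^*+A^*$.
\end{thm}

\begin{proof}
We first prove that $S$ and $I$ stay away from zero for large $t$. Since
$DS\ge\Lambda-LS$ for some $L>0$, we have $S\ge\underline S>0$ for $t\ge1$.
Solving the equations for $I$ and $C$ as in \eqref{yformula} gives
$I\ge k*g(S,I)$. By \eqref{kernels}, $e_\mu\le M_1k$ for some constant $M_1$.
Hence
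\[
S=\frac\Lambda\mu-e_\mu*g(S,I)+o(1)\ge\frac\Lambda\mu-M_1I+o(1).
\]
As $R_0>1$, there are $\delta,\varepsilon_1>0$ and $t_1\ge1$ such that
$f(S,I)\ge(1+\delta)\gamma$ whenever $t\ge t_1$ and $I(t)\le\varepsilon_1$. At the
other times $t\ge t_1$ we have $g(S,I)\ge g(\underline S,\varepsilon_1)>0$. So,
for some $\varepsilon_2>0$,
\begin{equation}
\label{pers}
I(t)\ge(1+\delta)\gamma\int_{t_1}^tk(t-r)\min\{I(r),\varepsilon_2\}\,dr,
\qquad t\ge t_1.
\end{equation}
Choose $t_2$ with $(1+\delta)\gamma\int_0^{t_2-t_1}k>1$. Let $\underline I>0$ be
smaller than $\varepsilon_2$ and than the minimum of $I$ on $[t_1,t_2]$. At a
first time $t>t_2$ with $I(t)=\underline I$, inequality \eqref{pers} would give
$I(t)>\underline I$. Thus $I>\underline I$ on $[t_1,\infty)$.

Now apply Lemma~\ref{lem:red} with $\bar X\equiv E^*$. Then $0\le\theta\le1$. By
\eqref{H2} and the bounds just proved, $a\ge a_0>0$ on $[t_1,\infty)$. Given
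$\varepsilon>0$, choose $t_3\ge t_1$ such that $|\Delta|<a_0\varepsilon$ on
$[t_3,\infty)$. Put
\[
W(t)=\varepsilon+M_2E_\alpha(-a_0t^\alpha),
\]
with $M_2>0$ so large that $W>|x|$ on $[0,t_3]$. Since $W$ is positive and
nonincreasing, $\cL W\ge DW+a_0W=a_0\varepsilon$ for $t\ge t_1$. Hence
$\cL(x+W)>0$ on $[t_3,\infty)$. At a first zero of $x+W$ we would have
$\cL(x+W)\le0$, because $n-\theta\ell\ge0$. So $x>-W$ for all $t$. As
$\varepsilon$ is arbitrary, $\liminf x\ge0$.

If $v_2\equiv0$, then $h=0$ and the same argument applies to $-x$, so $x\to0$. The
assertions on $I+A$ follow from \eqref{mean}.
\end{proof}

The next result shows that both theorems fail for every larger order.

\begin{thm}
\label{thm:pulse}
Let $1/2<\alpha\le1$, and fix $\Lambda,\rho,\omega,d,B_2,v_{2\max}>0$ and
$v_1\equiv\phi\ge0$. For every sufficiently small $\mu>0$, there are an Ivlev
response $f=\beta(1-e^{-S/S_h})$ with $R_0>1$ and a continuous admissible control
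$v_2$ on $[0,\infty)$ such that the solution starting at $E^*$ satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T\big(I+A+B_2v_2^2\big)\,dt<I^*+A^*.
\]
In particular, $J(\phi,v_2)<J(\phi,0)$ for all large $T$. Along this solution, $S$
is eventually periodic, with mean larger than $S^*$.
\end{thm}

\begin{proof}
We prescribe $S$ and recover the control from the equations. The main point is to
make this control nonnegative.

On smooth functions on $\mathbb R$ that are bounded together with each of their
derivatives, define $D$ by the integral in \eqref{marchaud}, or by $d/dt$ if
$\alpha=1$. For functions vanishing on $(-\infty,0]$, this is the Caputo
derivative. The operator $D$ commutes with $d/dt$, and in the supremum norm
$\|DW\|\le\mathrm{const}\,(\|W\|+\|W'\|)$. Moreover,
\[
D[W(\lambda\,\cdot)]=\lambda^\alpha(DW)(\lambda\,\cdot)\quad(\lambda>0),\qquad
De^{\ii jt}=(\ii j)^\alpha e^{\ii jt}.
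\]
By dominated convergence, if $W$ and all its derivatives tend to zero at
$+\infty$, then the same holds for $DW$. We write $D^2=D\circ D$.

\emph{Step 1: a periodic profile.} Consider the trigonometric polynomials
\[
P_l(t)=-2\sum_{j=1}^l\Big(1-\frac j{l+1}\Big)j^{-2\alpha}\cos(jt-\alpha\pi).
\]
They have mean zero, and $D^2P_l=1-F_l$, where $F_l$ is the Fej\'er kernel. Since
$2\alpha>1$, they converge uniformly to a continuous function whose value at $0$
is
\[
4m:=-2\cos(\alpha\pi)\sum_{j\ge1}j^{-2\alpha}>0.
\]
Choose $r_0\in(0,\pi)$ such that this limit is at least $3m$ on $[-r_0,r_0]$. For
large $l$, we have $P_l\ge2m$ on this interval and $F_l\le1/2$ for
$r_0\le|t|\le\pi$. Fix such an $l$ and put $P=P_l-m$. Then $P$ has mean $-m<0$,
and
\begin{equation}
\label{alt}
\text{for every } t,\quad P(t)\ge m\quad\text{or}\quad D^2P(t)\ge1/2.
\end{equation}

\emph{Step 2: starting from rest.} Let $\chi$ be smooth and nondecreasing, zero on
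$(-\infty,0]$, positive on $(0,\infty)$, convex on $(-\infty,1/4]$ and equal to
$1$ on $[1,\infty)$. For $M>\|P\|$ and $L\ge2$, put
\[
Y(t)=M\chi(t)-M\chi(t/L-1)+\chi(t-1)P(t).
\]
Then $Y=0$ on $(-\infty,0]$, $Y>0$ on $(0,L]$, $Y\ge P$ on $[L,\infty)$ and $Y=P$
on $[2L,\infty)$. The difference $Y-P$ is the sum of $M(1-\chi(t/L-1))$ and a
function that is independent of $L$ and vanishes for $t\ge2$. Applied to the first
summand, $D^2$ gives $O(L^{-2\alpha})$. Applied to the second, it gives a function
tending to zero at $+\infty$. We may therefore fix $L$ such that
$|D^2Y-D^2P|\le1/4$ on $[L,\infty)$.

By \eqref{alt}, there is $m'>0$ such that, for each $t\ge1/4$, either $Y\ge m'$ or
$D^2Y\ge1/4$. Hence, for a sufficiently large constant $Q$,
\begin{equation}
\label{super}
D^2Y+\tfrac18\big(e^{QY}-1\big)\ge\tfrac18\qquad\text{on } [1/4,\infty).
\end{equation}
On $(-\infty,1/4]$, both $Y$ and $Y'$ are nondecreasing. So is $DY$, since
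$(DY)'=D(Y')\ge0$ there. The objects $Y$, $Q$ and $m$ depend only on $\alpha$.

\emph{Step 3: the incidence and the state.} Put
\[
\zeta=\mu^{2/3},\qquad M_0=\frac{1+\phi/\omega}{\rho},\qquad
\nu=\frac{M_0\zeta^2}{8},\qquad
I^*=\frac{\Lambda}{\gamma+\mu Q^{-1}\ln(1+\gamma/\nu)},
\]
and choose $\beta=\gamma+\nu$, $S_h=I^*/Q$ and $S^*=S_h\ln(1+\gamma/\nu)$. Then
$f(S^*)=\gamma$ and $\Lambda=\mu S^*+\gamma I^*$. Thus $S^*$ and $I^*$ are the
endemic values, and $R_0>1$. As $\mu\to0$, we have $\gamma\to\rho$, $\xi\to\omega$,
$\eta\to d$ and $I^*\to\Lambda/\rho$.

Below, $Y$, $DY$ and $D^2Y$ are evaluated at the slow time
$\tau=\zeta^{1/\alpha}t$, and all estimates as $\mu\to0$ are uniform in time.
Define $S=S^*-I^*Y$. For small $\mu$ it is positive, and
$f(S)=\gamma-\nu(e^{QY}-1)$. The first equation of \eqref{model} holds if we set
\begin{equation}
\label{Idef}
I=I^*\,\frac{\gamma+\zeta DY+\mu Y}{\gamma-\nu(e^{QY}-1)}.
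\end{equation}
Since $\mu$ and $\nu$ are $o(\zeta)$, the function $y=I-I^*$ equals
$\rho^{-1}\zeta I^*(DY+o(1))$, and the $\tau$-derivative of the remainder is also
$o(1)$. Hence $I>0$ and
\begin{equation}
\label{Dy}
Dy=\rho^{-1}\zeta^2I^*\big(D^2Y+o(1)\big).
\end{equation}

\emph{Step 4: the control.} Define
\[
C=C^*+\phi\,e_\xi*y,\qquad
h=Dy+\frac{\omega\phi}{\xi}\,e_\xi*Dy+\big(\gamma-f(S)\big)I,\qquad
A=A^*+e_\eta*(\rho y-h).
\]
By \eqref{voc}, $\xi\,e_\xi*y=y-e_\xi*Dy$. It follows that $(S,I,C,A)$ starts at
$E^*$ and solves \eqref{model} with $h$ in place of $v_2A$.

The kernel $\xi e_\xi$ is the probability density $e_1$ rescaled in time by the
factor $\xi^{-1/\alpha}$, which stays bounded. The function $D^2Y$ is bounded and
uniformly continuous, and $\zeta\to0$. Therefore $\xi\,e_\xi*Dy$ has the same
expansion \eqref{Dy} as $Dy$, and
\[
h=M_0\zeta^2I^*\Big(D^2Y+\tfrac18\big(e^{QY}-1\big)+o(1)\Big).
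\]
By \eqref{super}, $h>0$ for $\tau\ge1/4$ when $\mu$ is small. For $\tau\le1/4$,
formula \eqref{Idef} shows that $I$ is nondecreasing, so $Dy\ge0$. Also
$f(S)\le\gamma$ there. All three terms in the definition of $h$ are then
nonnegative.

Since $A=A^*+O(\zeta)$, the function $v_2=h/A$ is continuous, nonnegative and
$O(\mu^{4/3})$. It is thus admissible for small $\mu$. Finally, apply \eqref{mean}
with $\bar X\equiv E^*$. As $\langle x\rangle\to-mI^*$ and $h=O(\mu^{4/3})$, we get
\[
\limsup_{T\to\infty}\big\langle I+A+B_2v_2^2\big\rangle-(I^*+A^*)
\le-\frac{(\eta+\rho)mI^*}{\gamma\eta}\,\mu+O(\mu^{4/3}).
\]
The right-hand side is negative for small $\mu$.
\end{proof}

\begin{remark}
Let $\phi\le d$ in Theorem~\ref{thm:pulse}. An endemic steady state for a constant
$v_2$ solves \eqref{model} for every order. By Theorem~\ref{thm:long}, applied with
order $1/2$, it satisfies $I+A\ge I^*+A^*$. The oscillating treatment therefore
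does better than every such steady state. For the same parameters and incidence,
the infimum of the long-run cost is strictly smaller at the given order than at
any order $\alpha\le1/2$. The gain obtained in the proof is small, of order $\mu$.
\end{remark}


\section{Fractional optimal control of the model}
\label{sec:4}

We now let both controls vary and take $X(0)=\bar X(0)=X_0$. We use the adjoint of
the exact system \eqref{diff}, which gives an identity for the cost rather than a
necessary condition. In the reversed time $\tau=T-t$, let
$p=(p_S,p_I,p_C,p_A)$ solve
\begin{equation}
\label{adj}
\begin{cases}
Dp_S=a(p_I-p_S)-\mu p_S,\\
Dp_I=1+b(p_I-p_S)-(\rho+v_1+\mu)p_I+v_1p_C+\rho p_A,\\
Dp_C=\omega p_I-\xi p_C,\\
Dp_A=1-\eta p_A,
\end{cases}
\qquad p(0)=0,
\end{equation}
where $a$, $b$ and $v_1$ are evaluated at $T-\tau$. Put $w=p_I-p_S$ and
$\psi=p_I-p_A$. For $Z=(-x,y,c,u)$ we have
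\[
\int_0^T(Dp)(T-t)\cdot Z(t)\,dt=\int_0^Tp(T-t)\cdot DZ(t)\,dt,
\]
because $p=\cI^\alpha Dp$, $Z=\cI^\alpha DZ$, and convolution is associative and
commutative. After we substitute \eqref{diff} and \eqref{adj}, all terms that are
bilinear in $p$ and $Z$ cancel. This gives
\begin{equation}
\label{identity}
J(v_1,v_2)-J(v_1,0)=\int_0^T\big(\psi(T-t)A(t)v_2(t)+B_2v_2(t)^2\big)\,dt.
\end{equation}
In particular, if $\psi\ge0$ on $[0,T]$, then
\begin{equation}
\label{gain}
J(v_1,v_2)\ge J(v_1,0)+B_2\int_0^Tv_2^2\,dt.
\end{equation}

Our first criterion is valid for every order. It applies when the horizon is short
or the prevalence is low.

\begin{thm}
\label{thm:low}
Let $0<\alpha\le1$ and $v_{1\max}\le d$. Suppose that $a\le\bar a$ and $b\le\bar b$
on $[0,T]$, and that $\tau_0\in(0,T]$ satisfies
\begin{equation}
\label{small}
(\rho+d)\,\bar a\,\tau_0^{2\alpha}E_{\alpha,2\alpha+1}(\bar b\tau_0^\alpha)<1.
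\end{equation}
Then $\psi\ge0$ on $[0,\tau_0]$. If these assumptions hold with $\tau_0=T$ for all
admissible pairs, then every optimal pair has $v_2=0$ almost everywhere.
\end{thm}

\begin{proof}
From \eqref{adj},
\begin{align}
Dw&=(b-a-\mu-\rho-v_1)w+v_1p_C+\rho p_A+\big[1-(\rho+v_1)p_S\big],\label{w}\\
D\psi&=-(\rho+\eta)\psi+bw+(d-v_1)p_I+v_1p_C.\label{psi}
\end{align}
Let $[0,\tau_1]$ be the largest subinterval of $[0,\tau_0]$ starting at $0$ on
which $(\rho+d)p_S\le1$. There, the bracket in \eqref{w} is a nonnegative source.
Lemma~\ref{lem:coop} shows that $p_S,w,p_C,p_A\ge0$, and so $p_I\ge w\ge0$.

Let $\Pi=\tau^\alpha E_{\alpha,\alpha+1}(\bar b\tau^\alpha)$, so that
$D\Pi=1+\bar b\Pi$. The triple $(\Pi-p_I,\Pi-p_C,\Pi-p_A)$ solves a linear system
with nonnegative off-diagonal entries and with the nonnegative sources
\[
(\bar b-b+\mu)\Pi+bp_S,\qquad 1+(\bar b+\mu)\Pi,\qquad(\bar b+\eta)\Pi.
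\]
Hence $w\le p_I\le\Pi$ on $[0,\tau_1]$, and
$p_S\le\bar a\,\cI^\alpha\Pi
=\bar a\tau^{2\alpha}E_{\alpha,2\alpha+1}(\bar b\tau^\alpha)$.
By \eqref{small}, $(\rho+d)p_S(\tau_1)<1$, so $\tau_1=\tau_0$. Now \eqref{psi} gives
$\psi\ge0$ on $[0,\tau_0]$. The last assertion follows from \eqref{gain}.
\end{proof}

Near the endemic equilibrium, the sign of $\psi$ is governed by the function
\[
U_\alpha(t)=t^\alpha E_{2\alpha,\alpha+1}(-t^{2\alpha})
=\operatorname{Im}E_\alpha(\ii t^\alpha),\qquad
\widehat U_\alpha(s)=\frac{s^{\alpha-1}}{s^{2\alpha}+1},
\]
where the hat denotes the Laplace transform. Note that $|U_\alpha|\le1$ and
$U_1=\sin$. By Bernstein's theorem, a continuous function of polynomial growth is
nonnegative if and only if its Laplace transform is completely monotone. Complete
monotonicity is preserved by products, by finite pointwise limits, and by the
substitution $s\mapsto s^r$ for $0<r<1$ \cite{SSV}.

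\begin{lem}
\label{lem:ac}
There is $\alpha_c\in[0.73,0.74)$ such that, for $0<\alpha\le1$, the function
$E_{2\alpha,\alpha+1}$ is nonnegative on $(-\infty,0]$ if and only if
$\alpha\le\alpha_c$.
\end{lem}

\begin{proof}
The set of orders with $U_\alpha\ge0$ is closed in $(0,1]$. If it contains
$\alpha$, then it contains $r\alpha$ for $0<r<1$, because
$\widehat U_{r\alpha}(s)=s^{r-1}\widehat U_\alpha(s^r)$. It remains to show that it
contains $0.73$ but not $0.74$.

Let $2/3\le\alpha\le3/4$ and $\vartheta=\pi/(2\alpha)$. Folding the Bromwich contour
onto the negative axis, past the poles $e^{\pm\ii\vartheta}$, gives
\begin{gather}
U_\alpha(t)=\alpha^{-1}e^{t\cos\vartheta}\sin(t\sin\vartheta)+V(t),\label{split}\\
V(t)=\frac{\sin\alpha\pi}{\pi}\int_0^\infty e^{-rt}\,
\frac{r^{\alpha-1}(1-r^{2\alpha})}{1+2r^{2\alpha}\cos2\alpha\pi+r^{4\alpha}}\,dr.\notag
\end{gather}
The measure that multiplies $e^{-rt}$ is positive on $(0,1)$ and changes sign under
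$r\mapsto1/r$. Hence $V>0$. Next, $c_0=-2\cos2\alpha\pi$ lies in $[0,1]$, and
\[
1-\frac54z\le\frac{1-z}{1-c_0z+z^2}\le1\qquad(z\ge0).
\]
The left inequality reduces to the discriminant condition
$(1+\frac54c_0)^2\le5(c_0+\frac14)$. Taking $z=r^{2\alpha}$, we obtain
\begin{equation}
\label{Vb}
\frac{\sin\alpha\pi}{\pi}\Big(\Gamma(\alpha)-\frac54\Gamma(3\alpha)t^{-2\alpha}\Big)
\le t^\alpha V(t)\le\frac1{\Gamma(1-\alpha)}.
\end{equation}

For $\alpha=0.74$, we have $\cos\vartheta\approx-0.52431$,
$\sin\vartheta\approx0.85153$ and $\Gamma(0.26)\approx3.4785$. At $t=5$, the first
term of \eqref{split} is less than $-0.0881$, while $V(5)<0.0875$ by \eqref{Vb}. So
$U_{0.74}(5)<0$.

For $\alpha=0.73$, we have $\cos\vartheta\approx-0.54884$ and
$\varpi:=\sin\vartheta\approx0.83593$. If $t\le3.75$, then $\varpi t<\pi$ and both
terms of \eqref{split} are nonnegative. Let $t\ge3.75$. Since
$\Gamma(0.73)\approx1.2530$ and $\Gamma(2.19)\approx1.0959$, estimate \eqref{Vb}
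gives $t^\alpha V(t)>0.251$. Put $\sigma_0=-\cos\vartheta-\alpha/5\approx0.40284$.
We use $t^\alpha\le5^\alpha e^{\alpha(t/5-1)}$ and the fact that
$e^{-\sigma_0t}\sin\varpi t$ is smallest at $\varpi t=\pi+\arctan(\varpi/\sigma_0)$.
This gives
\[
\frac{t^\alpha}\alpha e^{t\cos\vartheta}\sin\varpi t\ge
-\frac{5^\alpha e^{-\alpha}}{\alpha}\,\frac{\varpi}{\sqrt{\sigma_0^2+\varpi^2}}\,
\exp\Big(-\frac{\sigma_0}{\varpi}\Big(\pi+\arctan\frac\varpi{\sigma_0}\Big)\Big).
\]
The three factors on the right are less than $2.138$, $0.901$ and $0.1283$, so
their product is less than $0.248$. Hence $U_{0.73}(t)>0$.
\end{proof}

For a fixed horizon, call a triple $(X_0,v_1,v_2)$ with admissible controls
\emph{$\varepsilon$-close} if
\[
|X_0-E^*|+\|v_1-\phi\|_{L^1(0,T)}+\|v_2\|_{L^1(0,T)}<\varepsilon.
\]

\begin{thm}
\label{thm:local}
Let $0\le\phi\le v_{1\max}\le d$.
\begin{description}
\item[(i)] Let $\alpha\le\alpha_c$ and $R_0>1$. For every $T$ there is
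$\varepsilon>0$ such that \eqref{gain} holds for all $\varepsilon$-close triples.
\item[(ii)] Let $\alpha_c<\alpha\le1$. Fix $\Lambda,\rho,\omega,d,\phi$ and $R>1$,
and take $f=\beta S$ with $\beta=R\gamma\mu/\Lambda$, so that $R_0=R$. For every
sufficiently small $\mu$ there is $T_0$ with the following property. For each
$T>T_0$ there is $\varepsilon>0$ such that, whenever $(X_0,v_1,0)$ is
$\varepsilon$-close, some admissible $v_2$ satisfies $J(v_1,v_2)<J(v_1,0)$.
\end{description}
In both cases, $\varepsilon$ does not depend on $B_1$ and $B_2$.
\end{thm}

\begin{proof}
Let $\psi^*$ be the function $\psi$ obtained on $[0,\infty)$ from \eqref{adj} with
the constant coefficients
\[
v_1=\phi,\qquad a=a^*:=\partial_Sg(S^*,I^*)>0,\qquad
b=b^*:=\partial_Ig(S^*,I^*)\in[0,\gamma].
\]
Bounded controls that converge in $L^1$ also converge in $L^r$ for
$1/\alpha<r<\infty$, and $\cI^\alpha$ maps $L^r(0,T)$ continuously into $C[0,T]$. We
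apply the fractional Gronwall inequality \cite{Diethelm}, first to \eqref{model} and
then to \eqref{adj}. It shows that
\begin{equation}
\label{cont}
X,\bar X\to E^*\quad\text{and}\quad\psi\to\psi^*\qquad\text{as }\varepsilon\to0,
\end{equation}
uniformly on $[0,T]$ and over all $\varepsilon$-close triples.

We now compute $\psi^*$. Define
\[
G_1(z)=\Big(\frac1{K(z)}-b^*\frac{z+\mu}{z+\mu+a^*}\Big)^{-1},\qquad
G_2(z)=\frac{z+\mu}{z+\mu+a^*}\,G_1(z).
\]
With $z=s^\alpha$, system \eqref{adj} gives $s\widehat p_A=1/(z+\eta)$ and
$s\widehat p_I=G_1(z)(z+\eta+\rho)/(z+\eta)$. Hence
$\widehat{\psi^*}(s)=H(s^\alpha)/s$, where
\begin{equation}
\label{H}
H(z)=\frac1{z+\eta}\Big[b^*G_2(z)+\Big(d-\phi+\frac{\phi\omega}{z+\xi}\Big)G_1(z)\Big].
\end{equation}
By \eqref{K},
\begin{equation}
\label{G}
\begin{split}
\frac1{G_1(z)}&=z+\frac{\phi\omega}\xi\,\frac z{z+\xi}+\gamma-b^*
+\frac{a^*b^*}{z+\mu+a^*},\\
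\frac1{G_2(z)}&=z+\frac{\phi\omega}\xi\,\frac z{z+\xi}+\gamma-b^*
+a^*\Big(1+\frac\rho{z+\mu}+\frac\phi{z+\xi}\Big).
\end{split}
\end{equation}
Both expressions have positive real part for $\operatorname{Re}z\ge0$. So each $G_j$
is a real rational function, vanishing at infinity, with no pole and with positive
real part in the closed right half-plane. In particular,
$0<\operatorname{Re}G_j(\ii\Omega)=O(\Omega^{-2})$. Poisson's formula gives
\[
G_j(z)=\frac2\pi\int_0^\infty\frac z{z^2+\Omega^2}\,
\operatorname{Re}G_j(\ii\Omega)\,d\Omega,\qquad z>0.
\]
The function $E_{2\alpha,\alpha+1}$ is bounded on the negative axis. By Fubini's
theorem, $G_j(s^\alpha)/s$ is therefore the Laplace transform of
\[
\Phi_j(\tau)=\frac{2\tau^\alpha}\pi\int_0^\infty
E_{2\alpha,\alpha+1}(-\Omega^2\tau^{2\alpha})\,
\operatorname{Re}G_j(\ii\Omega)\,d\Omega=O(\tau^\alpha).
\]
Thus, for every order,
\begin{equation}
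\label{psistar}
\psi^*=e_\eta*\big(b^*\Phi_2+(d-\phi)\Phi_1+\phi\omega\,e_\xi*\Phi_1\big).
\end{equation}

(i) If $\alpha\le\alpha_c$, the integrand in $\Phi_j$ is nonnegative, and it is
positive for small $\Omega$. So $\Phi_j(\tau)>0$ for $\tau>0$. Since $d-\phi$ and
$\phi$ are nonnegative and not both zero, \eqref{psistar} gives $\psi^*>0$ on
$(0,\infty)$.

For $\varepsilon\le1$, the coefficients $a$ and $b$ are uniformly bounded, by
\eqref{Nbound}. Theorem~\ref{thm:low} then provides $\tau_0>0$, independent of the
triple, with $\psi\ge0$ on $[0,\tau_0]$. By \eqref{cont}, $\psi>0$ on $[\tau_0,T]$
for small $\varepsilon$. This proves \eqref{gain}.

(ii) Here $b^*=\gamma$ and $a^*=\mu(R-1)$. Put $M_3=1+\phi/\omega$ and
$\Omega_\mu=(a^*\rho/M_3)^{1/2}$. As $\mu\to0$, we have $\Omega_\mu\to0$ and
$\mu+a^*=o(\Omega_\mu)$. For fixed $z>0$, formulas \eqref{G} and \eqref{H} give
\[
\frac1{\Omega_\mu G_j(\Omega_\mu z)}\to M_3\Big(z+\frac1z\Big),\qquad
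\Omega_\mu H(\Omega_\mu z)\to\frac{\rho+d}{dM_3}\,\frac z{z^2+1}.
\]
Suppose that $\psi^*\ge0$ along a sequence $\mu\to0$. Then the functions
$\Omega_\mu H(\Omega_\mu s^\alpha)/s$ are completely monotone. So is their limit,
which is a positive multiple of $\widehat U_\alpha$. This contradicts
$\alpha>\alpha_c$.

Hence, for every small $\mu$, the function $\psi^*$ is negative on some interval
$[T_1,T_0]$ with $0<T_1<T_0$. Let $T>T_0$. By \eqref{cont}, there are
$\varepsilon,\delta>0$ such that $\psi(T-t)A(t)\le-\delta$ on $[T-T_0,T-T_1]$ for
all $2\varepsilon$-close triples. Let $(X_0,v_1,0)$ be $\varepsilon$-close, and let
$v_2$ equal a small constant $v>0$ on that interval and zero elsewhere. By
\eqref{identity},
\[
J(v_1,v_2)-J(v_1,0)\le(T_0-T_1)(-\delta v+B_2v^2),
\]
which is negative for small $v$.
\end{proof}

For expensive treatments, this gives a statement on the global minimizers of
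\eqref{cost}.

\begin{cor}
\label{cor:exp}
Let $v_{1\max}\le d$, and let $X_0$ be the untreated endemic equilibrium, that is,
$X_0=E^*$ with $\phi=0$ and $R_0>1$.
\begin{description}
\item[(i)] If $\alpha\le\alpha_c$, then for each $T$ and all sufficiently large
$B_1$ and $B_2$, every optimal pair has $v_2=0$ almost everywhere.
\item[(ii)] If $\alpha>\alpha_c$, take the bilinear incidence, $\mu$ and $T$ as in
Theorem~\ref{thm:local}(ii). For all sufficiently large $B_1$ and every $B_2$, every
optimal pair has $v_2>0$ on a set of positive measure.
\end{description}
\end{cor}

\begin{proof}
An optimal pair satisfies $B_j\int_0^Tv_j^2\,dt\le J(0,0)$, and $J(0,0)$ does not
depend on the weights. So $\|v_j\|_{L^1}\to0$ as $B_j\to\infty$, and
Theorem~\ref{thm:local} applies.
\end{proof}

\begin{remark}
The bound $\phi\le d$ in Theorems~\ref{thm:comp}(ii) and \ref{thm:local}(i) is sharp
for every order. Indeed, \eqref{psi} gives
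$\Gamma(1+2\alpha)\tau^{-2\alpha}\psi^*(\tau)\to b^*+d-\phi$ as $\tau\to0$. For
$f=\beta S/(1+k_0I)$ we have $b^*=\gamma/(1+k_0I^*)$, which tends to $\gamma/R_0$ as
$k_0\to\infty$. If $\phi>d$, we can thus choose $\beta$ and $k_0$ with
$b^*<\phi-d$. Then $\psi^*<0$ for small $\tau>0$. As in the proof of
Theorem~\ref{thm:local}(ii), a small AIDS treatment shortly before $T$ lowers the
cost.
\end{remark}


\section{Application to the Moroccan data}
\label{sec:5}

The simulations of \cite{Source} use $f=\beta S$, $T=5$, $v_{1\max}=v_{2\max}=1$ and
the following values from \cite{Lotfi}:
\[
\mu=1/74.02,\quad\Lambda=2.19\mu,\quad\beta=0.755,\quad\rho=0.1,\quad
\omega=0.09,\quad d=1.
\]
The initial state satisfies $N(0)=1$ and $I_0+C_0+A_0=11/23023935$.

\begin{cor}
For these data, for every $\alpha\in(0,1]$ and for all $B_1,B_2>0$, every optimal
pair has $v_2=0$ almost everywhere.
\end{cor}

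\begin{proof}
Here $a=\beta I$ and $b=\beta\bar S$. On $[0,5]$ we have
$1-E_\alpha(-\mu t^\alpha)\le\mu t^\alpha/\Gamma(1+\alpha)\le5\mu$. So \eqref{Nbound}
gives $N<1.081$ for all controls, and we may take $\bar b=0.82$. Since
$t^r\le e^t\,\Gamma(1+r)$ for all $r\ge0$, both $E_\alpha(\bar bT^\alpha)$ and
$T^{2\alpha}E_{\alpha,2\alpha+1}(\bar bT^\alpha)$ are at most
$e^5/(1-\bar b)<825$.

Next, $D(I+C+A)\le\bar b\,(I+C+A)$. Lemma~\ref{lem:coop} then gives
$I\le825\cdot11/23023935$, and we may take $\bar a=3\times10^{-4}$. For $\tau_0=T$,
the left-hand side of \eqref{small} is at most
$1.1\cdot3\times10^{-4}\cdot825<0.28$. Theorem~\ref{thm:low} applies.
\end{proof}

This explains why the four orders tested in \cite{Source}, namely $0.3$, $0.7$,
$0.85$ and $1$, give the same control $v_2$, although they lie on different sides of
$1/2$ and $\alpha_c$. In five years, an epidemic started by eleven cases cannot
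consume enough susceptibles to change the sign of $\psi$.

With the same rates and $\phi=1$, one finds $\gamma\approx0.244$, $R_0\approx6.78$
and $I^*+A^*\approx0.114$. For $\alpha\le1/2$, Theorem~\ref{thm:long} shows that no
AIDS treatment brings the long-run mean of $I+A$ below $I^*+A^*$.


\section{Conclusion}
\label{sec:6}

We examined when null AIDS treatment is optimal in the fractional SICA model, under
\eqref{H1}--\eqref{H4} and for ART rates not exceeding $d$. With constant ART and a
population at the endemic equilibrium, it is optimal for all data exactly when
$\alpha\le1/2$. The same threshold governs the long-run average cost from arbitrary
initial states with infectives. With two sufficiently expensive controls and a
population at the untreated endemic equilibrium, the threshold is
$\alpha_c\in[0.73,0.74)$. At low enough prevalence, and in particular in the Moroccan
five-year problem, null AIDS treatment is optimal for every order.

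Both thresholds are sharp over the whole class of data. A particular set of
parameters may tolerate larger orders, and our counterexamples need a small natural
death rate, for which we give no explicit bound. We do not know whether
\eqref{Reff} can be removed from Theorem~\ref{thm:comp}, or whether that theorem
extends to time-dependent ART.

Finally, the cost \eqref{cost} counts the individuals in the classes $I$ and $A$ and
gives no value to survival, so that a death from AIDS lowers it. Our results describe
this functional. They are not an argument against treating patients.


\end{document}
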